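# The Galerkin Alternating Projection Method for One-Dimensional Kinetic Equations in Anomalous Diffusive Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic equations with heavy-tailed equilibria or degenerate collision frequencies have nonlocal macroscopic limits, such as fractional diffusion. We determine what the Galerkin Alternating Projection (GAP) scheme computes in such limits. We treat linear, reflection-symmetric models with constant coefficients in one space dimension whose limit has a non-rational symbol. As the Knudsen number tends to zero at fixed step size $\Delta t$ and fixed odd rank $r$, GAP with a generic initial basis becomes an adaptive rational approximation of the limit equation. It is not asymptotic preserving, although the limit solution has rank one. Nevertheless, its limiting error at time $t$ is at most $C(\Delta t+te^{-\sqrt r/2})$ for smooth data, whose Fourier transform must also vanish to high order at the origin if the domain is the line. Up to the unit of time, $C$ does not depend on the kinetic model. No model-error assumption or step size restriction is needed. An explicit initial basis removes the term $\Delta t$. For fractional diffusion on the line and nondegenerate data, the root-exponential rate is optimal. The results cover the original scheme with ill-prepared data if the collision operator has a large spectral gap, and otherwise a backward Euler variant with well-prepared data.

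**Key words.** Kinetic equations, dynamical low-rank approximation, asymptotic-preserving methods, fractional diffusion, rational approximation

**MSC codes.** 65M15, 35Q20, 35R11, 82C40, 41A20

## 1. Introduction

Dynamical low-rank approximation (DLRA) [15] reduces the cost of kinetic simulations by evolving a few functions of space and a few functions of velocity. Robust error bounds for fixed-rank integrators [14] contain a model error $\eta$, the normal component of the vector field, which is assumed to be small. Rank-adaptive methods can avoid this assumption [9]. For collisional problems it is usually motivated by the low rank of the macroscopic limit.

Asymptotic-preserving (AP) low-rank schemes have been developed for the classical diffusion limit; see [8, 10, 16]. Ceruti, Crouseilles and Einkemmer [6] introduced the GAP scheme, which first predicts a velocity basis and then solves the Galerkin system in that basis. For gray radiative transfer, they show by an asymptotic expansion that the first step finds the modes $1$ and $\mu$, and that the second becomes the heat equation. The algorithm is never told what the limit is. This raises the question of whether GAP finds the macroscopic limit of an arbitrary kinetic model.

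Anomalous transport is the real test, because there the limit is not a closed system for finitely many moments. Heavy tails [17] and degenerate collision frequencies, as in phonon transport [13], lead to fractional Laplacians. AP schemes for these limits have been constructed by building the particular asymptotics into the discretization [7]. We are not aware of an analysis of a low-rank integrator in this regime.

In this paper we answer the question for linear, reflection-symmetric models with constant coefficients in one space dimension. We assume that a limit $\partial_t\hat\rho=-\lambda(k)\hat\rho$ exists, with $\lambda$ continuous and not rational. The velocity space, the self-adjoint collision operator and the scaling are otherwise arbitrary. For odd rank $r$ and a generic initial basis, the GAP iterates satisfy

$$
0<\lim_{\varepsilon\to0}\|y_n^\varepsilon-f^\varepsilon(t_n)\|\le C\lambda(1)\|\rho_0\|_*\big(\Delta t+t_ne^{-\sqrt r/2}\big)
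\tag{1.1}
$$

with an absolute constant $C$. The norm $\|\cdot\|_*$ is an $H^9$ norm on the torus, and on the line it also contains a low-frequency weight. The original scheme requires a spectral gap, and a backward Euler variant covers well-prepared data without one. Thus a rank-one limit does not make GAP asymptotic preserving, but rank $O(\log^2(1/\mathrm{tol}))$ resolves every limit in the class. For fractional diffusion on the line, we also show that no rank-$r$ approximation has a better than root-exponential error in the dissipation norm.

The proof identifies the limits of the two substeps as two rational Gauss quadrature rules. One belongs to a measure that describes the limit equation, and the other to the spectrum of the current density. Their alternation is closely related to the iterative rational Krylov algorithm; see [11] for its local convergence and [5] for its connection with energy minimization. The quadrature identities go back to Gonchar [12], and we use them in the form given by Beckermann, Bisch and Luce [4]. Best $L^2$ approximants of Markov functions are studied in [2], and related Galerkin residuals for Sylvester equations in [3]. Geometric nodes and the logarithmic integral in our lower bound are ideas of Newman [18]. In our setting the nodes are chosen by the scheme, start anywhere, and follow a changing measure on an unbounded interval. We control them by a descent inequality.

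Section 2 describes the models, the scheme and its limit. Section 3 estimates the error of the limit scheme. Section 4 proves that GAP converges to it, and Section 5 gives the lower bounds.

Tuples and matrices are written in bold, and $h=\Delta t$, $t_n=nh$. The symbol $o(1)$ refers to $\varepsilon\to0$.

## 2. The Galerkin alternating projection scheme

### 2.1. Kinetic models and their limits

The spatial domain is $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$. The Fourier transform is unitary, and on the torus $dk$ is the counting measure. For each $\varepsilon$, let $\mathcal H$ be a real Hilbert space of functions of velocity, complexified when needed. A unit vector $e\in\mathcal H$ represents the equilibrium. We consider

$$
\partial_tf^\varepsilon+B\partial_xf^\varepsilon+Qf^\varepsilon=0,
\tag{2.1}
$$

with density $\langle e,f^\varepsilon\rangle$, and put $L_k=Q+ikB$. The objects $\mathcal H,e,B,Q$ depend on $\varepsilon$ and contain the scaling. Throughout, we assume the following.

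**(a)** *Symmetric model.* The operators $B$ and $Q$ are bounded and self-adjoint, with $Q\ge0$ and $Qe=0$. There is an orthogonal involution $\mathcal J$ with $\mathcal Je=e$, $\mathcal JQ=Q\mathcal J$ and $\mathcal JB=-B\mathcal J$.

**(b)** *Macroscopic limit.* There is a continuous $\lambda:\mathbb R\to[0,\infty)$ such that $\|e^{-tL_k}e-e^{-t\lambda(k)}e\|\to0$ for all $k\in\mathbb R$ and $t>0$.

**(c)** *Anomalous limit.* The function $\lambda$ is not rational.

The bounds in (a) need not be uniform in $\varepsilon$, so the velocity variable may be truncated or discretized as finely as desired. The next assumption is used only where stated.

**(d)** *Spectral gap.* We have $Q\ge\gamma_\varepsilon$ on $e^\perp$, and $(1+\|Q\|+\|B\|)e^{-t\gamma_\varepsilon}\to0$ for every $t>0$.

Define

$$
\|v\|_\pm=\|(1+Q)^{\pm1/2}v\|,\qquad |||v|||=\|v\|_++\|Bv\|_-,
$$

and let $\tilde B=(1+Q)^{-1/2}B(1+Q)^{-1/2}$. Then $1+L_k=(1+Q)^{1/2}(1+ik\tilde B)(1+Q)^{1/2}$, and the spectral theorem gives

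$$
|||(1+L_k)^{-1}g|||\le(1+|k|^{-1})\|g\|_-\qquad(k\ne0).
\tag{2.2}
$$

We set $u_k=(1+\lambda(k))(1+L_k)^{-1}e$, and we write $z=k^2$ from now on.

**Lemma 2.1** (Form of the limit). *Under (a), the convergence in (b) is equivalent to $u_k=e+o(1)$ for all $k$. It implies $L_ku_k=\lambda(k)e+o(1)$. Moreover, there is a positive measure $\sigma$ on $[0,\infty)$ such that*

$$
\lambda(k)=z\varphi(z),\qquad \varphi(z)=\int\frac{d\sigma(\omega)}{1+z\omega}\qquad(z>0).
\tag{2.3}
$$

*Proof.* Taking the Laplace transform in (b) gives $u_k=e+o(1)$. Conversely, this relation gives $L_ku_k=(1+\lambda)e-u_k=\lambda u_k+o(1)$, and Duhamel's formula yields (b).

For (2.3) we follow the idea behind the Stieltjes representation of effective diffusivities [1]. The spectral measure of $\tilde B$ at $e$ is even by (a). Hence

$$
\langle e,(1+L_k)^{-1}e\rangle=\int\frac{d\tau_\varepsilon(\omega)}{1+z\omega}
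$$

for a probability measure $\tau_\varepsilon$. Passing to a weak limit on $[0,\infty]$ shows that $1/(1+\lambda)$ is a Stieltjes function of $z$.

The reciprocal of a nonzero Stieltjes function has the form $a+bz+\int_{(0,\infty)} z(z+s)^{-1}d\tau(s)$, with $a,b\ge0$ and $\int(1+s)^{-1}d\tau<\infty$ [19, Theorems 6.2 and 7.3]. Here $a=1$, since $\lambda$ is continuous and $\lambda(0)=0$. The substitution $\omega=1/s$ gives (2.3). ∎

By (c), $\sigma$ has infinite support. By (2.3), $\lambda(k)\le\lambda(1)\max(1,k^2)$.

**Example 2.2.** Let $\mathcal H$ be the $L^2$ space of an even probability measure with mean $\langle\cdot\rangle$, and let $e=1$. Let $B$ multiply by a bounded odd function $b$. For a bounded, even collision frequency $\nu>0$, put

$$
Qf=\nu(f-f_\nu),\qquad f_\nu=\langle\nu f\rangle/\langle\nu\rangle,\qquad w=b/\nu .
$$

Then (b) holds if $\nu\to\infty$ and $w\to0$ in probability, and if $\lambda_\varepsilon(k)=\langle\nu k^2w^2/(1+k^2w^2)\rangle$ has a continuous limit $\lambda$.

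To see this, note that $u=(1+ikw)^{-1}=1+o(1)$ satisfies $L_ku=\lambda_\varepsilon\nu/\langle\nu\rangle$. If $\|f\|_+\le1$, then $d=|\langle f\rangle-f_\nu|$ satisfies

$$
d\le M^{-1/2}+\mathbb P(\nu\le M)^{1/2}(1+d)\qquad\text{for every }M>0 .
$$

Thus $\|\nu/\langle\nu\rangle-1\|_-\to0$, and (2.2) gives $u_k=u+o(1)$.

In particular, take an equilibrium with tail $|v|^{-1-\alpha}$, $0<\alpha<2$, restricted to $|v|\le\varepsilon^{-2}$, and let $\nu=\varepsilon^{-\alpha}$ and $b=\varepsilon^{1-\alpha}v$. This is the relaxation model of [17]. It satisfies (a)–(d), with $\lambda$ proportional to $|k|^\alpha$.

### 2.2. The GAP scheme

Fix an odd rank $r=2m+1\ge3$. Let $X\subset H^1$ be a real space of dimension $r$, and let $A_X=P_X\partial_x|_X$, where $P_X$ is the $L^2$-orthogonal projector. One step of the scheme of [6] reads as follows.

> **Algorithm 2.1** (GAP). *Input:* a space $X_n$ and $y_n\in X_n\otimes\mathcal H$.
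>
> *L-step.* Compute $\ell=\exp\big(-h(A_{X_n}\otimes B+I\otimes Q)\big)y_n$. Set $V=\{\langle\xi,\ell\rangle_x:\xi\in X_n\}$.
>
> *K-step.* Solve $\partial_ty+P_V(B\partial_x+Q)y=0$ with $y(0)=P_Vy_n$.
>
> *Return* $y_{n+1}=y(h)$ and $X_{n+1}=\{\langle v,y_{n+1}\rangle_{\mathcal H}:v\in V\}$.

The initial density $\rho_0\in H^1$ is real, nonzero and independent of $\varepsilon$. On the torus we assume that it is not a trigonometric polynomial. We write $\hat\rho(t)=e^{-t\lambda}\hat\rho_0$ for the solution of the limit equation.

We call $X$ *admissible* for $\rho\in X$ if $\rho,A_X\rho,\dots,A_X^{r-1}\rho$ span $X$. The skew-symmetric operator $A_X$ then has simple eigenvalues $0,\pm ik_1,\dots,\pm ik_m$ with $k_j>0$, and $\rho$ has a nonzero component along each eigenvector. We call $\mathbf z=(k_1^2,\dots,k_m^2)$ the *nodes* of $X$.

We assume that $X_0$ is independent of $\varepsilon$ and admissible for $\rho_0$. This holds for an open dense set of choices of the other $2m$ basis functions. Indeed, failure is the vanishing of a polynomial in these functions, and the polynomial is nonzero by Lemma 2.4 below.

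We start from $y_0=f^\varepsilon(0)$ and work in either of two settings.

- **Setting I.** Assumption (d) holds and Algorithm 2.1 is used unchanged. The data form any bounded family in $X_0\otimes\mathcal H$ with density $\rho_0$.
- **Setting II.** No gap is assumed, and $f^\varepsilon(0)=\rho_0e$. The L-step is replaced by a backward Euler step that retains the equilibrium:
$$
\ell=\big(I+h(A_{X_n}\otimes B+I\otimes Q)\big)^{-1}y_n,\qquad V=\mathbb Re+\{\langle\xi,\ell\rangle_x:\xi\in\operatorname{ran}A_{X_n}\}.
$$

Implicit substeps and retention of the equilibrium are both suggested in [6]. We will see that, over any fixed number of steps, all spaces have dimension $r$ for small $\varepsilon$.

### 2.3. The limit scheme

Let $\tau$ be a positive measure on $[0,\infty)$ with infinite support, such that $\varphi_\tau(s)=\int(1+sy)^{-1}d\tau(y)$ is finite for $s>0$. Let $\mathbf a$ consist of $m$ distinct positive numbers. Gauss quadrature for the measure $d\tau/\prod_j(1+a_jy)^2$ gives distinct nodes $b_i>0$ and weights $q_i>0$ such that

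$$
\int T\,d\tau=\sum_{i=1}^mq_iT(b_i)\qquad\text{for }T=\frac{P(y)}{\prod_j(1+a_jy)^2},\quad\deg P\le2m-1 .
\tag{2.4}
$$

We write $\mathbf b=\Gamma_\tau(\mathbf a)$. For arbitrary positive tuples, set

$$
U_{\mathbf a,\mathbf b}(s)=\prod_{j=1}^m\frac{s-a_j}{1+sb_j},\qquad \Pi_{\mathbf a,\mathbf b}(s,y)=U_{\mathbf a,\mathbf b}(s)\,U_{\mathbf b,\mathbf a}(y).
$$

Let $\|\cdot\|_{\tau,s}$ be the norm of $L^2(d\tau(y)/(1+sy))$. The following facts are known [12, 4]. We prove them in the form needed here.

**Lemma 2.3.** *Let $\mathbf b=\Gamma_\tau(\mathbf a)$, $W=U_{\mathbf b,\mathbf a}$ and $s>0$. Put $\mathcal E(s)=\varphi_\tau(s)-\sum_iq_i/(1+sb_i)$.*

*(i) If $T=P/\prod_j(1+a_jy)$ with $\deg P\le m$, then $\langle T,W\rangle_{\tau,s}=(T/W)(-1/s)\,\|W\|_{\tau,s}^2$.*

*(ii) We have $\mathcal E(s)=\|\Pi_{\mathbf a,\mathbf b}(s,\cdot)\|^2_{\tau,s}$. For every positive tuple $\mathbf b'$,*

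$$
\|\Pi_{\mathbf a,\mathbf b'}(s,\cdot)\|_{\tau,s}^2=\mathcal E(s)+\|(\Pi_{\mathbf a,\mathbf b'}-\Pi_{\mathbf a,\mathbf b})(s,\cdot)\|_{\tau,s}^2 .
$$

*(iii) For every $j$,*

$$
\mathcal E(s)\le\varphi_\tau(s)\Big(\frac{s-a_j}{s+a_j}\Big)^2,\qquad\text{and}\qquad
\|W\|_{\tau,s}^2\le4\varphi_\tau(s)\prod_{i=1}^m\frac{(1+sb_i)^2}{(\sqrt s+\sqrt{a_i})^4}.
$$

*Proof.* By continuity we may assume $s\notin\mathbf a$. If $c=(T/W)(-1/s)$, then $(T-cW)W/(1+sy)$ has the form (2.4) and vanishes at the nodes. This proves (i).

The function $\Pi=\Pi_{\mathbf a,\mathbf b}(s,\cdot)$ equals $(-1)^m$ at $y=-1/s$. Applying (2.4) to $(1-\Pi^2)/(1+sy)$ gives the formula for $\mathcal E$. The function $\Pi_{\mathbf a,\mathbf b'}(s,\cdot)-\Pi$ vanishes at $-1/s$, so it is orthogonal to $\Pi$ by (i). This proves (ii).

By (i) and the Cauchy–Schwarz inequality, $\mathcal E(s)\le\|T\|_{\tau,s}^2/T(-1/s)^2$. For an index set $I$, define $T$ and $\beta$ by

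$$
T(w^2)=\operatorname{Re}\prod_{j\in I}\frac{1+i\sqrt{a_j}\,w}{1-i\sqrt{a_j}\,w}\quad(w\in\mathbb R),\qquad\beta=\prod_{j\in I}\frac{\sqrt s-\sqrt{a_j}}{\sqrt s+\sqrt{a_j}}.
$$

This $T$ has the form required in (i). It satisfies $|T|\le1$ on $[0,\infty)$ and $T(-1/s)=(\beta+\beta^{-1})/2$. The choice $I=\{j\}$ gives the first bound in (iii). The choice $I=\{1,\dots,m\}$ gives $\mathcal E\le4\beta^2\varphi_\tau$, and division by $U_{\mathbf a,\mathbf b}(s)^2$ gives the second. ∎

For $\rho\in H^1$, let $\mu[\rho]$ be the image of $k^2|\hat\rho|^2dk$ under $k\mapsto k^2$.

**Lemma 2.4.** *Let $\rho\in H^1$ be real, and suppose that $\mu[\rho]$ has infinite support. Let $d(z)=\prod_j(1+\omega_jz)$ with $m$ distinct $\omega_j>0$. Then*

$$
X(\rho,\boldsymbol\omega)=\{P(\partial_x)\,d(-\partial_x^2)^{-1}\rho:\ \deg P\le2m\}
$$

*is admissible for $\rho$, and its nodes are $\Gamma_{\mu[\rho]}(\boldsymbol\omega)$.*

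*Proof.* Put $\xi=d(-\partial_x^2)^{-1}\rho$ and $A=A_X$. The functions $A^j\xi=\partial_x^j\xi$, $0\le j\le2m$, form a basis, so $\xi$ is cyclic. Since $d(-A^2)$ is invertible, $\rho=d(-A^2)\xi$ is cyclic too.

Even and odd polynomials $P$ give two orthogonal subspaces. The operator $A$ maps each into the other, and it equals $\partial_x$ on the odd one. The nodes are therefore the eigenvalues of the form $\int zT^2d\mu[\rho]$ relative to $\int T^2d\mu[\rho]$, on the functions $T=P/d$ with $\deg P<m$. The rule (2.4) evaluates both forms exactly and diagonalizes them. ∎

We will prove that GAP converges to the following scheme. Here $\mathbf z^0$ denotes the nodes of $X_0$, and $\mu_n=\mu[\rho_n]$.

> **Algorithm 2.2** (Limit scheme). *Input:* $\rho_n$ and $\mathbf z^n$.
>
> Compute $\boldsymbol\omega^n=\Gamma_\sigma(\mathbf z^n)$ and its weights $q_i^n$. Set
> $$R_n(k)=\sum_{i=1}^m\frac{q_i^nk^2}{1+\omega_i^nk^2}.$$
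> *Return* $\hat\rho_{n+1}=e^{-hR_n}\hat\rho_n$ and $\mathbf z^{n+1}=\Gamma_{\mu_{n+1}}(\boldsymbol\omega^n)$.

By Lemma 2.3(ii), $0\le R_n\le\lambda$, and $R_n<\lambda$ except at $0$ and where $k^2\in\mathbf z^n$. The multiplier $e^{-hR_n}$ is the characteristic function of a compound Poisson law. The limit scheme therefore preserves mass and positivity.

## 3. Error analysis of the limit scheme

We introduce

$$
F_\mu(\mathbf z,\boldsymbol\omega)=\iint\frac{\Pi_{\mathbf z,\boldsymbol\omega}(z,\omega)^2}{1+z\omega}\,d\mu(z)\,d\sigma(\omega),\qquad
E_n=\int(\lambda-R_n)|\hat\rho_{n+1}|^2dk .
$$

By Lemma 2.3(ii), $\Gamma_\sigma(\mathbf z)$ minimizes $F_\mu(\mathbf z,\cdot)$ and $\Gamma_\mu(\boldsymbol\omega)$ minimizes $F_\mu(\cdot,\boldsymbol\omega)$. A possible atom of $\sigma$ at $0$ is covered by continuity, since $\mu$ is finite. The same lemma gives $E_n=F_{\mu_{n+1}}(\mathbf z^n,\boldsymbol\omega^n)$. Since $\mu_{n+2}\le\mu_{n+1}$, we obtain

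$$
E_{n+1}\le F_{\mu_{n+1}}(\mathbf z^{n+1},\boldsymbol\omega^n)=\min_{\mathbf z}F_{\mu_{n+1}}(\mathbf z,\boldsymbol\omega^n)\le E_n .
\tag{3.1}
$$

Monotonicity alone does not exclude stagnation at poor nodes. The next lemma quantifies the decrease. Its negative term is small whenever many nodes lie near some point $s$.

**Lemma 3.1** (Descent inequality). *Let $\mu=\mu[\rho]$ have infinite support. Let $\boldsymbol\omega=\Gamma_\sigma(\mathbf z)$ and $\mathbf z'=\Gamma_\mu(\boldsymbol\omega)$, and let $\delta=\mathcal E/\varphi$ be the relative error of the rule for $\sigma$. Then, for every $s>0$,*

$$
F_\mu(\mathbf z,\boldsymbol\omega)-F_\mu(\mathbf z',\boldsymbol\omega)\ge\int\frac{\min(s,z)}{s+z}\,\delta\varphi\,d\mu-16\prod_{j=1}^m\frac{(s+z_j)^2}{(\sqrt s+\sqrt{z_j})^4}\int\varphi\,d\mu .
$$

*Proof.* Write $U=U_{\mathbf z,\boldsymbol\omega}$ and $W=U_{\boldsymbol\omega,\mathbf z}$, and define $U',W'$ in the same way with $\mathbf z'$. By Lemma 2.3(ii) for $\mu$, the left side equals

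$$
\iint\frac{\big(U(z)W(\omega)-U'(z)W'(\omega)\big)^2}{1+z\omega}\,d\mu\,d\sigma .
$$

We separate the variables by means of

$$
1+z\omega\le(1+z/s)(1+s\omega).
\tag{3.2}
$$

Measure $U,U'$ in $\|\cdot\|_{\mu,1/s}$ and $W,W'$ in $\|\cdot\|_{\sigma,s}$. The integral is at least $\|U\otimes W-U'\otimes W'\|^2$. Projecting the first factor onto the orthogonal complement of $U'$ bounds this from below by

$$
\|W\|^2\|U\|^2-\|W\|^2\frac{\langle U,U'\rangle^2}{\|U'\|^2}.
\tag{3.3}
$$

Since $(1+z\omega)/(1+s\omega)\ge\min(1,z/s)$, the first term is at least the first integral in the claim.

By Lemma 2.3(i), the subtracted term equals $\|W\|^2\|U'\|^2\prod_j(s+z_j)^2/(s+z_j')^2$. Lemma 2.3(iii) gives

$$
\|W\|^2\le4\varphi(s)\prod_j\frac{(1+s\omega_j)^2}{(\sqrt s+\sqrt{z_j})^4},\qquad
\|U'\|^2\le4\varphi_\mu(1/s)\prod_j\frac{(s+z_j')^2}{(1+\sqrt{s\omega_j})^4}.
$$

In the product, the unknown nodes $z_j'$ cancel, and $(1+s\omega_j)^2/(1+\sqrt{s\omega_j})^4\le1$. Finally, (3.2) implies $\varphi(s)\varphi_\mu(1/s)\le\int\varphi\,d\mu$. ∎

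**Lemma 3.2** (Decay from arbitrary nodes). *Suppose that $N=\int(z^8+z^{-8})\varphi\,d\mu_0$ is finite, and define $\kappa_n$ by $E_n=16N\kappa_n^{-6}$. Then*

$$
\kappa_n\ge\min\Big\{(3+n/24)^{1/2},\ \tfrac14e^{\sqrt{m/12}}\Big\}.
$$

*Proof.* We have $E_0\le\int\varphi\,d\mu_0\le N/2$, so $\kappa_0^2\ge3$. By (3.1), $\kappa_n$ is nondecreasing.

Fix $n$. Write $\kappa=\kappa_n$, $\mu=\mu_{n+1}$, $\mathbf z=\mathbf z^n$, $\delta=1-R_n/\lambda$ and $I=[1/\kappa,\kappa]$. The measure $\varphi\,d\mu$ has mass at most $N\kappa^{-8}$ outside $I$. Hence

$$
\int_I\delta\varphi\,d\mu\ge15N\kappa^{-6}.
\tag{3.4}
$$

With $J=\log_2(4\kappa)$, we claim that

$$
E_n-E_{n+1}\ge N\big(5\kappa^{-8}-8e^{-m/J}\big).
\tag{3.5}
$$

*Case 1: some $z_j\ge2\kappa$.* Put $\chi(z)=1-z/z_j$. Lemma 2.3(iii) gives $\delta\le\min(1,\chi^2)$, and hence also $\delta\le|\chi|$. The node $z_j$ enters $\Pi$ through the factor $-\chi(z)/(\omega+1/z_j)$. We increase $1/z_j$ by $1/(2\kappa)$ and use the resulting tuple as a competitor in (3.1). This gives

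$$
E_{n+1}\le\int\delta\Big(1-\frac{z}{2\kappa\chi}\Big)^2\varphi\,d\mu ,
$$

where the integrand is extended continuously to $z=z_j$.

For $z\le\kappa$ we have $\chi\in[\frac12,1]$, so the squared factor is at most $1-z/(2\kappa)$. For $z>\kappa$, its product with $\delta$ is at most $\delta+\frac54(z/\kappa)^2$. By (3.4),

$$
E_n-E_{n+1}\ge\tfrac{15}2N\kappa^{-8}-\tfrac54N\kappa^{-8},
$$

which implies (3.5).

*Case 2: some $z_j\le1/(2\kappa)$.* Put $\chi(z)=1-z_j/z$, so that the factor is $z\chi(z)/(1+z_j\omega)$. Increase $z_j$ by $1/(2\kappa)$. The computation of Case 1 applies with $1/z$ in place of $z$.

*Case 3: all nodes lie in $(1/(2\kappa),2\kappa)$.* This interval is covered by at most $J$ intervals of the form $[a,4a]$. One of them contains at least $m/J$ nodes, and we let $s$ be one of those nodes. Each of them contributes a factor at most $25/81<e^{-1}$ to the product in Lemma 3.1. The remaining factors are at most $1$. On $I$ we have $\min(s,z)/(s+z)\ge1/(3\kappa^2)$. Lemma 3.1, (3.1) and (3.4) now give (3.5).

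If $e^{-m/J}\le\kappa^{-8}/4$, then (3.5) yields $\kappa_{n+1}^{-6}\le\kappa^{-6}(1-\kappa^{-2}/8)$, and thus $\kappa_{n+1}^2\ge\kappa^2+1/24$. Otherwise,

$$
m<J\log(4\kappa^8)\le12\log^2(4\kappa).
$$

In that case $\kappa>\frac14e^{\sqrt{m/12}}$, and this remains true at all later steps. The lemma follows. ∎

We measure the data by

$$
\|\rho_0\|_*^2=\int_{k\ne0}\big(|k|^{18}+|k|^{-16}\big)|\hat\rho_0|^2dk .
$$

On the torus this is finite for every $\rho_0\in H^9$. We also define the *geometric initial space*, which does not depend on the model:

$$
X_0=X(\rho_0,1/\boldsymbol\zeta),\qquad\zeta_j=\exp\frac{2(2j-m-1)}{\sqrt m},\qquad j=1,\dots,m .
\tag{3.6}
$$

**Theorem 3.3** (Error of the limit scheme). *There are absolute constants $C,c>0$ such that the following bounds hold for all $h>0$, $n\ge1$ and odd $r\ge3$.*

*(i) For every admissible $X_0$,*

$$
\|\rho_n-\rho(t_n)\|\le C\lambda(1)\|\rho_0\|_*\big(h+t_ne^{-\sqrt r/2}\big).
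$$

*(ii) For the space (3.6),*

$$
\|\rho_n-\rho(t_n)\|\le\sqrt{t_nE_0},\qquad \sqrt{E_0}\le C\sqrt{\lambda(1)}\big(\|\rho_0\|_{L^1}+\|\rho_0\|_{H^2}\big)e^{-c\sqrt r}.
$$

*Proof.* We have

$$
\hat\rho_n-\hat\rho(t_n)=\hat\rho_n(1-e^{-S}),\qquad S=h\sum_{l<n}(\lambda-R_l)\ge0.
\tag{3.7}
$$

Moreover, $|\hat\rho_n|\le|\hat\rho_{l+1}|$ for $l<n$. The inequalities $1-e^{-S}\le S$ and $(1-e^{-S})^2\le S$ give, respectively,

$$
\|\rho_n-\rho(t_n)\|\le h\sum_{l<n}\|(\lambda-R_l)\hat\rho_{l+1}\|,\qquad
\|\rho_n-\rho(t_n)\|^2\le h\sum_{l<n}E_l\le t_nE_0 .
$$

(i) We split the integral at $z=\kappa_l$ and use $\lambda\le\lambda(1)\max(1,z)$:

$$
\|(\lambda-R_l)\hat\rho_{l+1}\|^2\le\lambda(1)\big(\kappa_lE_l+N\kappa_l^{-7}\big)\le17\lambda(1)N\kappa_l^{-5}.
$$

Since $\frac52\sqrt{m/12}\ge\frac12\sqrt{r-1}$, Lemma 3.2 gives

$$
\sum_{l<n}\kappa_l^{-5/2}\le\sum_{l\ge0}(3+l/24)^{-5/4}+Cne^{-\sqrt r/2}.
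$$

The series converges, and $N\le2\lambda(1)\|\rho_0\|_*^2$. This proves (i).

(ii) By Lemma 2.4, $\mathbf z^0=\Gamma_{\mu_0}(1/\boldsymbol\zeta)$. The two minimization properties give

$$
E_0\le F_{\mu_0}(\mathbf z^0,1/\boldsymbol\zeta)\le F_{\mu_0}(\boldsymbol\zeta,1/\boldsymbol\zeta)\le\int\prod_j\Big(\frac{z-\zeta_j}{z+\zeta_j}\Big)^2\lambda|\hat\rho_0|^2dk .
$$

If $|\log z|\le2\sqrt m$, at least $\lfloor\sqrt m/2\rfloor$ indices satisfy $|\log(z/\zeta_j)|\le2$. Each contributes a factor at most $\tanh^21$. The remaining frequencies contribute at most $C\lambda(1)e^{-\sqrt m}(\|\rho_0\|_{L^1}^2+\|\rho_0\|_{H^2}^2)$. ∎

## 4. Asymptotic behavior of the GAP scheme

As $\varepsilon\to0$, all columns produced by the L-step become parallel to $e$. Their differences still determine the limit equation, because $B$ and $Q$ are large. We therefore follow the columns in the norm $|||\cdot|||$.

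For $k>0$, define real vectors $p_k$ and $o_k$ by

$$
u_k=e-k^2p_k-ik\,o_k .
$$

Both tend to zero in $\mathcal H$. Since $\mathcal Ju_k=\overline{u_k}$, the vector $p_k$ is even under $\mathcal J$ and $o_k$ is odd. The form of $Q$ vanishes on pairs of opposite parity, and that of $B$ on pairs of equal parity.

By (2.2) and the resolvent identity,

$$
|||(1+L_{k'})^{-1}e-(1+L_k)^{-1}e|||\le|k-k'|(1+1/k)(1+1/k').
$$

Thus $k\mapsto u_k$ is locally bounded and equicontinuous on $(0,\infty)$ in the norm $|||\cdot|||$, uniformly in $\varepsilon$.

**Lemma 4.1** (Limit of the Galerkin matrices). *For $k,k'>0$ and $i=0,1$, put*

$$
G_i(z,z')=\int\frac{\omega^i\,d\sigma(\omega)}{(1+z\omega)(1+z'\omega)} .
$$

*Then $\langle e,Bo_k\rangle\to\varphi(z)$ and $\langle o_k,Qo_{k'}\rangle\to G_0(z,z')$. Both $\langle p_k,Qp_{k'}\rangle$ and $\langle p_k,Bo_{k'}\rangle$ tend to $G_1(z,z')$.*

*Proof.* The real and imaginary parts of $L_ku_k=\lambda e+o(1)$ read

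$$
Bo_k-Qp_k=\varphi(z)e+o(1),\qquad Be-zBp_k-Qo_k=o(1).
$$

Testing the first equation with $e$ gives the first limit. Testing it at $k'$ with $p_k$ gives $\langle p_k,Bo_{k'}\rangle=\langle p_k,Qp_{k'}\rangle+o(1)$. Testing the second equation with $o_{k'}$ then gives

$$
\langle o_k,Qo_{k'}\rangle+z\langle p_k,Qp_{k'}\rangle\to\varphi(z').
$$

The same relation holds with $z$ and $z'$ exchanged. For $z\ne z'$, the resulting linear system has the unique solution $(G_0,G_1)$. The case $z=z'$ follows by equicontinuity. ∎

The next lemma handles ill-prepared data.

**Lemma 4.2** (Initial layer). *Assume (d). Let $P$ be a real orthogonal projector, and let $L=PL_kP$ act on its range. Suppose that $w\in\operatorname{ran}P$ satisfies $w=e+o(1)$ and $e^{-hL}w=e^{-hR}w+o(1)$ for a fixed real $R$. If $g$ is bounded and $\langle e,g\rangle\to c$, then*

$$
e^{-hL}Pg=(c+o(1))\,e^{-hL}w+O(e^{-h\gamma_\varepsilon}).
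$$

*Here $P,k,w,g$ may depend on $\varepsilon$.*

*Proof.* The Gram determinant of two solutions of $v'+Lv=0$ has logarithmic derivative equal to $-2$ times the trace of $Q$ on their span. Every plane contains a unit vector orthogonal to $e$, so this trace is at least $\gamma_\varepsilon$. Hence

$$
\|e^{-tL}v\wedge e^{-tL}\tilde v\|\le e^{-t\gamma_\varepsilon}\|v\|\|\tilde v\|.
\tag{4.1}
$$

Since $\|e^{-hL}w\|\to e^{-hR}>0$, it follows that $e^{-hL}Pg=c_\varepsilon e^{-hL}w+O(e^{-h\gamma_\varepsilon})$ for some scalar $c_\varepsilon$.

The adjoint of $L$ is its complex conjugate, so $e^{-hL^*}\bar w=e^{-hR}e+o(1)$. Taking the inner product with $\bar w$ gives $c_\varepsilon\to c$. ∎

In the next two lemmas, $g=g^\varepsilon$ is bounded and $\langle e,g\rangle\to c$. In Setting II we also assume $g=ce+o(1)$.

**Lemma 4.3** (L-step). *Let $k^\varepsilon\to k>0$ and $L=L_{k^\varepsilon}$. In Settings I and II, respectively,*

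$$
|||e^{-hL}g-ce^{-h\lambda(k)}u_k|||\to0,\qquad
|||(1+hL)^{-1}g-c(1+h\lambda(k))^{-1}u_k|||\to0 .
$$

*Proof.* By equicontinuity we may replace $u_k$ by $u=u_{k^\varepsilon}$. This vector satisfies $u=e+o(1)$ and $Lu=\lambda u+o(1)$, where $\lambda=\lambda(k)$. By (2.2), it suffices to show that $1+L$ applied to each difference tends to zero in $\mathcal H$.

In Setting I, Duhamel's formula gives $e^{-hL}u=e^{-h\lambda}u+o(1)$. Hence

$$
(1+L)e^{-hL}u=e^{-hL}(1+L)u=e^{-h\lambda}(1+L)u+o(1).
$$

We now apply Lemma 4.2 with $P=I$ and $w=u$. By (d), its remainder is still $o(1)$ after applying $1+L$.

In Setting II, applying $1+hL$ to the difference gives $g-cu+o(1)=o(1)$. The operator $(1+L)(1+hL)^{-1}$ is bounded uniformly in $\varepsilon$, which completes the proof. ∎

We turn to the K-step. Fix distinct nodes $z_j=k_j^2>0$. Let $\boldsymbol\omega=\Gamma_\sigma(\mathbf z)$, and let $R$ be the corresponding symbol in Algorithm 2.2. The matrices $\mathbf G_i=(G_i(z_j,z_l))_{j,l}$ are positive definite because $\sigma$ has infinite support. With $\boldsymbol\varphi=(\varphi(z_j))_j$, define

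$$
\boldsymbol\theta(z)=(\mathbf G_0+z\mathbf G_1)^{-1}\boldsymbol\varphi,\qquad T_z(\omega)=\sum_j\frac{\theta_j(z)}{1+z_j\omega}.
$$

Then $\int(1+z\omega)T_zT\,d\sigma=\int T\,d\sigma$ for every $T$ in the span of the functions $(1+z_j\omega)^{-1}$. The rule (2.4) is exact on both sides, and the values $T(\omega_i)$ can be prescribed freely. Therefore

$$
T_z(\omega_i)=\frac1{1+z\omega_i},\qquad z\boldsymbol\varphi^\top\boldsymbol\theta(z)=z\int T_z\,d\sigma=R(k).
\tag{4.2}
$$

**Lemma 4.4** (K-step). *Let $V$ be spanned by real vectors $\tilde e,\tilde p_j,\tilde o_j$ that differ from $e,p_{k_j},o_{k_j}$ by $o(1)$ in $|||\cdot|||$. Put $L_V=P_VL_kP_V$ and*

$$
w_k=\tilde e-\sum_j\theta_j(z)\,(z\tilde p_j+ik\tilde o_j).
$$

*Then $\|e^{-hL_V}v\|_+\le C_{r,h}\|v\|$ for $v\in V$, uniformly in $\varepsilon$ and $k$. For each fixed $k\in\mathbb R$,*

$$
\|e^{-hL_V}P_Vg-ce^{-hR(k)}w_k\|_+\to0 .
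$$

*Proof.* We have $|\langle Bv,v'\rangle|\le|||v|||\,\|v'\|_+$, so the perturbations do not change the limits in Lemma 4.1. In the given basis, the matrices of the forms $1+Q$ and $B$ tend to

$$
\begin{pmatrix}1&0&0\\0&\mathbf G_1&0\\0&0&\mathbf G_0\end{pmatrix},\qquad
\begin{pmatrix}0&0&\boldsymbol\varphi^\top\\0&0&\mathbf G_1\\\boldsymbol\varphi&\mathbf G_1&0\end{pmatrix}.
\tag{4.3}
$$

Moreover, $w_k=e+o(1)$. Testing $(L_k-R)w_k$ against the three groups of basis vectors gives the limits

$$
z\boldsymbol\varphi^\top\boldsymbol\theta-R,\qquad-z\mathbf G_1\boldsymbol\theta+z\mathbf G_1\boldsymbol\theta,\qquad ik\big(\boldsymbol\varphi-(\mathbf G_0+z\mathbf G_1)\boldsymbol\theta\big).
$$

All three vanish. Since the first matrix in (4.3) is positive definite, there is $\eta_\varepsilon\to0$ with

$$
|\langle v,(L_k-R)w_k\rangle|\le\eta_\varepsilon\|v\|_+\qquad\text{for all }v\in V .
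$$

For $v\in V$ and a scalar $a$, put $D(t)=e^{-tL_V}v-ae^{-tR}w_k$. The energy estimate gives

$$
\int_0^h\|D(t)\|_+^2dt\le C_h\big(\|v-aw_k\|^2+|a|^2\eta_\varepsilon^2\big).
$$

We convert this into a bound at time $h$. The function $D$ is a linear image of an orbit of a contraction semigroup on $\mathbb C^{r+1}$. The characteristic polynomial of a contraction on this space has coefficients of modulus at most $2^{r+1}$. The Cayley–Hamilton theorem therefore gives

$$
\|D(h)\|_+\le2^{r+1}\sum_{j=1}^{r+1}\|D(h-js)\|_+,\qquad0<s\le\frac h{r+1}.
$$

Averaging over $s$, we obtain

$$
\|D(h)\|_+\le C_{r,h}\big(\|v-aw_k\|+|a|\eta_\varepsilon\big).
$$

The choice $a=0$ proves the uniform bound. The choice $v=P_Vg$, $a=c$ proves convergence in Setting II. In Setting I, take $v=w_k$ and $a=1$, and then apply Lemma 4.2. Its remainder is $o(1)$ in $\|\cdot\|_+$ by (d). ∎

**Theorem 4.5** (Limit of GAP). *Assume (a)–(c) and either Setting I or Setting II. Let $r\ge3$ be odd and let $X_0$ be admissible. For every $h>0$ and $n\ge1$,*

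$$
\|y_n^\varepsilon-\rho_ne\|\to0,
$$

*where $\rho_n$ is given by Algorithm 2.2. Moreover, $X_n^\varepsilon$ has a basis that converges in $H^1$ to a basis of $X(\rho_n,\boldsymbol\omega^{n-1})$.*

*Proof.* The projection $P_V$ and the K-step contract each Fourier mode. Since $X_0\subset H^1$ is finite-dimensional, there is a function $\Phi$ with

$$
\|\hat y_n^\varepsilon(k)\|\le\|\hat y_0^\varepsilon(k)\|\le\Phi(k),\qquad\int(1+k^2)\Phi^2dk<\infty .
\tag{4.4}
$$

We prove the theorem by induction, together with the convergence $\hat y_n^\varepsilon(k)-\hat\rho_n(k)e\to0$ for almost every $k$. At $n=0$ in Setting I we only know that the density is $\rho_0$, which is all that Lemmas 4.3 and 4.4 require.

The limit of $X_n^\varepsilon$ is admissible for $\rho_n$ and has nodes $\mathbf z^n$. This holds by assumption for $n=0$ and by Lemma 2.4 for $n\ge1$. Convergence in $H^1$ implies convergence of the matrices of $A_{X_n^\varepsilon}$. Their eigenvalues are thus $0,\pm ik_j^\varepsilon$, with $k_j^\varepsilon\to k_j=\sqrt{z_j^n}$, and suitably chosen unit eigenvectors $\xi_j^\varepsilon$ converge. By admissibility, $g_j=\langle\xi_j^\varepsilon,y_n^\varepsilon\rangle_x$ satisfies $\langle e,g_j\rangle\to c_j\ne0$.

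The L-step decouples in this eigenbasis. By Lemma 4.3, its column for $k_j^\varepsilon$ is a nonzero multiple of a vector $v_j$ with $|||v_j-u_{k_j}|||\to0$. In Setting I, the remaining column is

$$
e^{-hQ}g_0=\langle e,g_0\rangle e+O(e^{-h\gamma_\varepsilon}).
$$

By (d), it is a multiple of a real vector $\tilde e$ with $|||\tilde e-e|||\to0$. In Setting II we take $\tilde e=e$. In both cases, $V$ is spanned by

$$
\tilde e,\qquad\tilde p_j=(\tilde e-\operatorname{Re}v_j)/k_j^2,\qquad\tilde o_j=-\operatorname{Im}v_j/k_j .
$$

Lemma 4.4 now gives, for almost every $k$,

$$
\|\hat y_{n+1}^\varepsilon(k)-\hat\rho_{n+1}(k)w_k\|_+\to0,\qquad\|\hat y^\varepsilon_{n+1}(k)\|_+\le C\Phi(k).
\tag{4.5}
$$

Since $w_k=e+o(1)$, dominated convergence yields $\|y_{n+1}^\varepsilon-\rho_{n+1}e\|\to0$.

The space $X_{n+1}^\varepsilon$ is spanned by the coefficients of $y_{n+1}^\varepsilon$ in the basis of $V$. By (4.3)–(4.5), these converge in $H^1$ to the functions with Fourier transforms

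$$
\hat\rho_{n+1},\qquad-z\theta_j(z)\hat\rho_{n+1},\qquad-ik\theta_j(z)\hat\rho_{n+1}.
$$

By (4.2), the $\theta_j$ span the same space as the functions $(1+z\omega_i^n)^{-1}$. A partial fraction expansion shows that the limits form a basis of $X(\rho_{n+1},\boldsymbol\omega^n)$. ∎

We can now state the main result.

**Theorem 4.6** (GAP global error). *Under the assumptions of Theorem 4.5, the limit*

$$
\mathrm{err}_n=\lim_{\varepsilon\to0}\|y_n^\varepsilon-f^\varepsilon(t_n)\|
$$

*exists and is strictly positive for every $n\ge1$. With absolute constants $C,c>0$,*

$$
\mathrm{err}_n\le C\lambda(1)\|\rho_0\|_*\big(\Delta t+t_ne^{-\sqrt r/2}\big).
$$

*For the initial space (3.6) and every $\Delta t>0$,*

$$
\mathrm{err}_n\le C\sqrt{\lambda(1)t_n}\,\big(\|\rho_0\|_{L^1}+\|\rho_0\|_{H^2}\big)e^{-c\sqrt r}.
$$

*Proof.* For $t>0$ we have $\|f^\varepsilon(t)-\rho(t)e\|\to0$. This follows from (b) and dominated convergence, together with Lemma 4.2 for $P=I$ and $w=e$ in Setting I. Hence $\mathrm{err}_n=\|\rho_n-\rho(t_n)\|$, and Theorem 3.3 gives the upper bounds. Positivity follows from (3.7), because $\lambda-R_0$ has only finitely many zeros and $\mu_0$ has infinite support. ∎

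## 5. Optimality of the dependence on the rank

The first part of the next theorem shows that the root-exponential term is present in the error of GAP for every step size. The second part compares GAP with all approximations of rank $r$. It uses the dissipation norm $\|Q^{1/2}\cdot\|$, in which the nonequilibrium part of the solution remains of order one.

**Theorem 5.1** (Lower bounds). *Under the assumptions of Theorem 4.5, let the domain be $\mathbb R$ and let $\lambda=|k|^\alpha$ with $0<\alpha<2$. Suppose that $\rho_0\in L^1\cap H^2$ and that $|\hat\rho_0(k)|\ge c_0k^a$ on $(0,1]$, where $c_0>0$ and $a\ge0$. Fix $t=t_n>0$. The positive constants below depend only on $\alpha$, $\rho_0$ and $t$.*

*(i) For every admissible $X_0$, we have $\mathrm{err}_n\ge ce^{-C\sqrt r}$.*

*(ii) In Setting I, every family $g^\varepsilon$ of functions of rank at most $r$ satisfies*

$$
\liminf_{\varepsilon\to0}\|Q^{1/2}(g^\varepsilon-f^\varepsilon(t))\|\ge ce^{-C\sqrt r}.
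$$

*In the same setting, GAP with the initial space (3.6) satisfies*

$$
\limsup_{\varepsilon\to0}\|Q^{1/2}(y_n^\varepsilon-f^\varepsilon(t))\|\le Ce^{-c\sqrt r}.
$$

*Proof.* Here $d\sigma$ is a constant multiple of $\omega^{-\alpha/2}d\omega$.

(i) Fix a step $l$ with nodes $k_j^2$, and fix $k>0$ different from all $k_j$. Put

$$
\beta(k)=\prod_j\frac{k-k_j}{k+k_j},\qquad\Pi(w)=\Pi_{\mathbf z^l,\boldsymbol\omega^l}(k^2,w^2),\qquad dP=\frac{k\,dw}{\pi(1+k^2w^2)}.
$$

The function $\Pi(w)\prod_j(1+ik_jw)/(1-ik_jw)$ is bounded and analytic in the upper half-plane. Its modulus is $|\Pi|$ on $\mathbb R$ and $|\beta(k)|$ at $i/k$. Since $P$ is the Poisson measure of that point, $\log|\beta|\le\int\log|\Pi|\,dP$.

We also have $\int\log|kw|\,dP=0$ and $\int|kw|^{1-\alpha}dP=1/\sin(\pi\alpha/2)$. Lemma 2.3(ii) and Jensen's inequality give

$$
1-\frac{R_l(k)}{\lambda(k)}=\frac{\int\Pi^2|kw|^{1-\alpha}dP}{\int|kw|^{1-\alpha}dP}\ge\sin(\pi\alpha/2)\,\beta(k)^2 .
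$$

Next, $|\beta|\le1$ and $\int_0^\infty\log|\beta|\,dk/k=-m\pi^2/2$. On $I=[e^{-\sqrt m},1]$, Jensen's inequality therefore gives $\int_I\beta^2dk/k\ge e^{-\pi^2\sqrt m}$. This bound does not depend on the nodes.

By (3.7), $|\hat\rho_n-\hat\rho(t)|\ge S|\hat\rho(t)|$. Summing over the steps, we find

$$
\mathrm{err}_n\ge\int_IS|\hat\rho(t)|\,dk\ge c_0\sin(\pi\alpha/2)\,te^{-t}e^{-(\pi^2+\alpha+a+1)\sqrt m}.
$$

(ii) We first show that, for small $\varepsilon$,

$$
\|Q^{1/2}e^{-tL_k}\|\le C_t\qquad\text{uniformly in }k.
\tag{5.1}
$$

Let $T=e^{-tL_k/2}$ and $\eta=e^{-t\gamma_\varepsilon/4}$. Choose a unit vector $g_0$ with $\|Tg_0\|\ge\|T\|/2$. By (4.1), the image of the unit ball under $T$ lies within distance $\min(\|T\|,2\eta^2/\|T\|)\le2\eta$ of the line through $Tg_0$.

For $\|g\|\le1$, the solution $v(s)=e^{-sL_k}g$ thus stays within $2\eta$ of this line for $s\in[t/2,t]$. Since its norm decreases,

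$$
\|Q^{1/2}v(t)\|\le\|Q^{1/2}v(s)\|+C\|Q\|^{1/2}\eta .
$$

Now (5.1) follows from (d) and $\int_0^t\|Q^{1/2}v\|^2ds\le\frac12$.

Lemma 4.3, with $t$ in place of $h$, gives $\|\hat f^\varepsilon(t,k)-\hat\rho(t,k)u_k\|_+\to0$ for $k>0$. Negative $k$ follow by conjugation. By (5.1) and (4.4), we may pass to the limit in integrals over $k$.

*Upper bound.* We have $\|Q^{1/2}u_k\|^2\to\lambda$. For the vector $w_k$ of the last step, Lemma 4.1 and (4.2) give

$$
\|Q^{1/2}(u_k-w_k)\|^2\to z\int(1+z\omega)\Big(\frac1{1+z\omega}-T_z\Big)^2d\sigma=\lambda-R_{n-1}.
$$

By (4.5), the upper limit in the claim is at most $\|\lambda^{1/2}(\hat\rho_n-\hat\rho(t))\|+E_{n-1}^{1/2}$. The square of the first term is at most $\mathrm{err}_n\|\lambda\hat\rho_0\|$. Theorem 3.3(ii) and (3.1) bound both terms.

*Lower bound.* Let $\psi\in L^2$ be supported in $[e^{-\sqrt r},1]$. Lemma 4.1 gives, after discarding the nonnegative contribution of $G_1$,

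$$
\lim_{\varepsilon\to0}\Big\|\int\psi\,Q^{1/2}\hat f^\varepsilon(t)\,dk\Big\|^2\ge\int\Big|\int\frac{k\psi(k)\hat\rho(t,k)}{1+k^2\omega}\,dk\Big|^2d\sigma(\omega).
\tag{5.2}
$$

Substitute $k=e^\xi$ and $\omega=e^{-2\xi'}$, and put $\Psi(\xi)=k^{1+\alpha/2}\psi(k)\hat\rho(t,k)$. Up to a positive constant, the right side becomes $\|\mathcal K*\Psi\|^2$, where

$$
\mathcal K(-\xi)=\frac{e^{(1-\alpha/2)\xi}}{1+e^{2\xi}}.
$$

The multiplier of this convolution has modulus

$$
\frac{\pi}{2\,|\sin(\pi(1-\alpha/2+is)/2)|}\ge e^{-\pi|s|/2}.
$$

Let $\Psi$ range over the span of the first $r+1$ Dirichlet sine functions on $[-\sqrt r,0]$. Then $\|\Psi'\|\le2\pi\sqrt r\,\|\Psi\|$. Plancherel's theorem and Jensen's inequality give $\|\mathcal K*\Psi\|\ge e^{-\pi^2\sqrt r}\|\Psi\|$. The lower bound on $|\hat\rho_0|$ gives $\|\Psi\|\ge ce^{-C\sqrt r}\|\psi\|$.

The corresponding functions $\psi$ form a fixed space of dimension $r+1$, so the convergence in (5.2) is uniform on its unit sphere. Since $g^\varepsilon$ has rank at most $r$, this sphere contains a $\psi$ with $\int\psi\,\hat g^\varepsilon dk=0$. For that $\psi$,

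$$
\|Q^{1/2}(g^\varepsilon-f^\varepsilon(t))\|\ge\Big\|\int\psi\,Q^{1/2}\hat f^\varepsilon(t)\,dk\Big\|\ge ce^{-C\sqrt r}-o(1).
$$

This proves the lower bound. ∎

**Remark 5.2.** The theorems concern the limit $\varepsilon\to0$ at fixed $r$ and $\Delta t$, in exact arithmetic. They give no rate in $\varepsilon$. They do not cover even ranks, variable coefficients, several space dimensions, or rational symbols such as the classical diffusion limit studied in [6].
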